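\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\Zobs}{Z^{\mathrm{obs}}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\iv}{\mathbb{I}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\pval}{\mathrm{pval}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{\bf A direct proof of validity for conditional randomization tests under interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one unit's treatment can affect another unit's outcome, a randomization test must usually be conditional. Basse, Feller and Toulis showed that such a test is valid whenever its statistic is imputable. We prove their theorem from the definitions by examining a single p-value: that of the least extreme assignment at which the test rejects. The proof uses no distribution function, sorting or auxiliary lemma. We also show that the one property it relies on is necessary for validity under every design with a given support.
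\end{abstract}

\section{Introduction}

The randomization test of \citet{fisher} needs a null hypothesis that determines all missing potential outcomes. Hypotheses about spillovers rarely do so, and \citet{aronow} and \citet{athey} therefore confined the test to suitable units and assignments. \citet{bft} unified these constructions through conditioning mechanisms. Their main result, Theorem~2.1 of the arXiv version, states that an imputable statistic gives a conditionally valid test for any design and any mechanism. Later methods, such as that of \citet{puelz}, rest on this theorem.

The proofs known to us have two stages. Imputability first identifies all the p-values the experiment could produce with tail probabilities of one fixed distribution. A general fact about tail probabilities then bounds the error rate. The shortest proof we know of that fact is due to \citet{harrison}, who sorts the values of the statistic and locates the last one that leads to rejection.

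In this paper we replace the two stages by one comparison. Among the assignments at which the test rejects, take one whose observed statistic is smallest. Its p-value counts every rejecting assignment and is at most $\alpha$, so the probability of rejection is at most $\alpha$. The use of an extreme element is not new, and appears in Harrison's proof. Our point is that, if this element is chosen first, the surrounding steps are no longer needed.

We prove the theorem in its full generality, with ties counted in the p-value as they are in the original proof. The original statement prints a strict inequality instead, and Section~\ref{section:ties} shows that it is false in that form. All proofs of numbered results are in the Appendix, and none relies on an outside result.

\section{General Results for Conditional Tests}

\subsection{Conditioning mechanisms and imputability}

An experiment on $N$ units draws an assignment $\Zobs\in\{0,1\}^N$ from a known design $\pr(z)$. Each assignment $z$ has a fixed vector of potential outcomes $Y(z)$, and only $Y(\Zobs)$ is seen. The analyst then draws a conditioning event $\C$ from a conditioning mechanism $m(\C\mid\Zobs)$. Given $\C$, the distribution of $\Zobs$ is
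\begin{equation}\label{eq:cond}
\pr(z\mid\C)=\frac{m(\C\mid z)\,\pr(z)}{\sum_{z'}m(\C\mid z')\,\pr(z')}.
\end{equation}
If $\C$ is not discrete, we read $m(\cdot\mid z)$ as a density with respect to a common measure, such as the sum of these finitely many distributions. The denominator is positive with probability one, and we consider only such $\C$. We call $z$ \emph{compatible} with $\C$ if $m(\C\mid z)\,\pr(z)>0$.

Let $T(z\mid Y,\C)$ be a real-valued test statistic. When $\Zobs=z$, the analyst reports
\begin{equation}\label{eq:pval}
\pval(z;\C)=\sum_{z'}\pr(z'\mid\C)\;
\iv\bigl[\,T\{z'\mid Y(z),\C\}\ge T\{z\mid Y(z),\C\}\,\bigr],
\end{equation}
where $\iv$ denotes an indicator. We say that $z$ \emph{counts} $z'$ if the indicator in~\eqref{eq:pval} equals one.

\begin{definition}[\citealp{bft}]
The statistic $T$ is imputable for a null hypothesis $H_0$ and a mechanism $m$ if, under $H_0$,
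\begin{equation}\label{eq:imp}
T\{z'\mid Y(z),\C\}=T\{z'\mid Y(z'),\C\}
\end{equation}
whenever $z$ and $z'$ are both compatible with $\C$.
\end{definition}

\subsection{Validity via the least extreme rejection}

The main theorem is as follows.

\begin{theorem}[\citealp{bft}]\label{th:main}
If $T$ is imputable for $H_0$ and $m$, then under $H_0$,
\[
\pr\{\pval(\Zobs;\C)\le\alpha\mid\C\}\le\alpha\qquad(0\le\alpha\le1).
\]
\end{theorem}

Appendix~\ref{section:proof} gives the proof, which checks that one rejecting assignment counts all the others. Averaging over $\C$ gives unconditional validity. Under the sharp null hypothesis of no effect, a constant $\C$ gives Fisher's test, and a $\C$ that records covariate balance gives the test of \citet{hennessy}.

One might expect so short an argument to use more than validity requires. The next result shows that it does not, if validity is to hold whatever the assignment probabilities are.

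\begin{proposition}\label{prop:converse}
Fix the potential outcomes, a statistic $T$ that need not be imputable, the mechanism $m$, the support of the design, and an event $\C$. The following are equivalent:
\begin{enumerate}
\item[(a)] every nonempty set of compatible assignments has a member that counts all its members;
\item[(b)] $\pr\{\pval(\Zobs;\C)\le\alpha\mid\C\}\le\alpha$ for every $\alpha\in[0,1]$ and every design with the given support.
\end{enumerate}
\end{proposition}

\subsection{The treatment of ties}\label{section:ties}

\citet{bft} use $\ge$, as in~\eqref{eq:pval}, both for the classical test and in the proof of their theorem. The statement of the theorem has $>$, which must be read as a misprint. Indeed, let $z$ maximize $T\{z\mid Y(z),\C\}$ over compatible assignments. By~\eqref{eq:imp} its strict p-value is zero, so the strict test is invalid at every level $\alpha<\pr(z\mid\C)$. If $T$ is constant, the strict test always rejects.

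What remains true of the strict test follows from Theorem~\ref{th:main}. Let $\delta$ be the largest conditional probability, given $\C$, of any one value of $T\{\Zobs\mid Y(\Zobs),\C\}$. By~\eqref{eq:imp}, the strict p-value is at least $\pval(\Zobs;\C)-\delta$. The strict test therefore rejects with conditional probability at most $\alpha+\delta$.

\section{Conditional Tests for Exposure Contrasts}

For completeness we record the form in which Theorem~\ref{th:main} is applied under interference. Unit $i$ has an exposure $h_i(z)$, which is assumed to determine its outcome:
\begin{equation}\label{eq:exposure}
Y_i(z)=Y_i(z')\quad\text{whenever } h_i(z)=h_i(z').
\end{equation}
For two exposures $a$ and $b$, the hypothesis of interest is
\begin{equation}\label{eq:null}
H_0:\ Y_i(z)=Y_i(z')\quad\text{whenever } h_i(z),h_i(z')\in\{a,b\}\qquad(i=1,\ldots,N).
\end{equation}
A conditioning event is now a pair $\C=(\Uset,\Zset)$, consisting of a set of focal units and a set of assignments.

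\begin{theorem}[\citealp{bft}]\label{th:exposure}
Assume~\eqref{eq:exposure}, and let $T(z\mid Y,\C)$ depend on $Y$ only through $(Y_i)_{i\in\Uset}$. Suppose that whenever $m(\C\mid z)>0$, we have $z\in\Zset$ and
\begin{equation}\label{eq:focal}
h_i(z),h_i(z')\in\{a,b\}\quad\text{or}\quad h_i(z)=h_i(z')\qquad(i\in\Uset,\ z'\in\Zset).
\end{equation}
Then $T$ is imputable for~\eqref{eq:null}, and the test based on~\eqref{eq:pval} is conditionally valid at every level.
\end{theorem}

The check of imputability is the same as in the original paper. Only the step from imputability to validity has changed.

\section{Comparison with Existing Proofs}

\subsection{Proofs via distribution functions}

\citet{bft}, adapting \citet{hennessy}, introduce a random variable $U$ with the randomization distribution of the statistic. They show that the observed statistic has the same distribution, write the p-value as $1-F_U(U)$, and conclude from the probability integral transform that it is uniform. Since $U$ takes finitely many values, this needs repair: the p-value is not uniform, and $1-F_U(U)$ is the strict p-value of Section~\ref{section:ties}.

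The standard repair is a separate lemma, stating that $G(u)=\pr(U\ge u)$ satisfies $\pr\{G(U)\le\alpha\}\le\alpha$. \citet[Theorem~3.6]{gurevich} prove a general version. The general treatment of conditional tests by \citet{zhang} also has two stages. They establish the validity of a p-value defined from the full schedule of potential outcomes, and separately show that imputability makes it computable.

\subsection{The proof via Harrison's inequality}

The closest earlier argument, and the simplest known to us, goes through Lemma~3 in the arXiv version of \citet{harrison}. For finitely many real numbers $t_k$, weights $w_k\ge0$ and $\alpha\ge0$, that lemma gives
\[
\sum_k w_k\,\iv\Bigl\{\sum_i w_i\,\iv(t_i\ge t_k)\le\alpha\Bigr\}\le\alpha.
\]
\citet{ramdas} apply it to permutation tests. Written out in full, this route to Theorem~\ref{th:main} has four steps:
\begin{enumerate}
\item use~\eqref{eq:imp} to write every p-value as a tail sum of the numbers $t_k=T\{z_k\mid Y(z_k),\C\}$ with weights $w_k=\pr(z_k\mid\C)$;
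\item relabel the compatible assignments so that $t_1\ge t_2\ge\cdots$;
\item observe that the tail sums are nondecreasing in $k$, so that the rejecting indices form an initial segment $1,\ldots,k^*$;
\item bound the weight of that segment by the tail sum at $k^*$.
\end{enumerate}

Our proof keeps the comparison in Step~4, with an assignment $z^*$ in the role of $k^*$. It omits Steps~2 and~3. In place of Step~1 it uses~\eqref{eq:imp} for the single outcome vector $Y(z^*)$, only at rejecting assignments, and only in the direction
\begin{equation}\label{eq:onesided}
T\{z'\mid Y(z),\C\}\ge T\{z'\mid Y(z'),\C\}.
\end{equation}
The omitted steps are not used tacitly, since the proof still works when their conclusions are false.

\begin{example}
Treat one of three units uniformly at random, and let $e_k$ be the assignment that treats unit $k$. Let $\C$ be constant, let $T$ be the outcome of the treated unit, and set
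\[
Y(e_1)=(3,3,3),\qquad Y(e_2)=Y(e_3)=(3,2,1).
\]
Then~\eqref{eq:onesided} holds for all pairs, so the proof in Appendix~\ref{section:proof} applies with its one equality replaced by $\ge$. The observed statistics are $3,2,1$, with tail sums $1/3,2/3,1$, whereas the p-values are $1,2/3,1$. At level $2/3$ only the middle assignment rejects. The conclusions of Steps~1 and~3 both fail.
\end{example}

That~\eqref{eq:onesided} suffices for validity is known: it underlies the tests of bounded null hypotheses in \citet{caughey} and \citet{liu}. The usual argument adds a comparison with the p-value computed from the true potential outcomes. The direct proof needs no such addition.

\section{Discussion}

Theorem~\ref{th:main} is elementary, and the saving over the route through Harrison's inequality is necessarily a matter of a few lines. What remains is one choice of a minimizer, one use of the hypothesis and one inclusion of sets. The minimizer exists because there are finitely many assignments, as there always are in the setting of \citet{bft}. No restriction is placed on the design, the statistic or the conditioning mechanism beyond imputability. Choosing a mechanism that gives a powerful test, and from which~\eqref{eq:cond} is easy to sample, is a separate problem that we have not addressed.

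\appendix

\section{Proofs of the results}

\subsection{Proof of Theorem~\ref{th:main}}\label{section:proof}

\begin{theorem*}
If $T$ is imputable for $H_0$ and $m$, then under $H_0$ we have $\pr\{\pval(\Zobs;\C)\le\alpha\mid\C\}\le\alpha$ for all $\alpha\in[0,1]$.
\end{theorem*}

\begin{proof}
Let $R$ be the finite set of compatible assignments $z$ with $\pval(z;\C)\le\alpha$; if it is empty, there is nothing to prove. Choose $z^*\in R$ to minimize $T\{z\mid Y(z),\C\}$. For every $z\in R$, imputability and this choice give
\[
T\{z\mid Y(z^*),\C\}=T\{z\mid Y(z),\C\}\ge T\{z^*\mid Y(z^*),\C\}.
\]
So the sum~\eqref{eq:pval} defining $\pval(z^*;\C)$ includes $\pr(z\mid\C)$ for every $z\in R$, and
\[
\pr(\Zobs\in R\mid\C)\le\pval(z^*;\C)\le\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}

\begin{proof}
Assume (a). If the set $R$ of compatible rejecting assignments is nonempty, some $z^*\in R$ counts all its members. The last display above then gives (b).

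Now suppose that (a) fails for a nonempty subset $B$ of the set $S$ of compatible assignments. Take $0<\varepsilon<1/(|B|+1)$, so that $(1-\varepsilon)/|B|>\varepsilon$, and put
\[
\mu=(1-\varepsilon)\,\mathrm{Unif}(B)+\varepsilon\,\mathrm{Unif}(S),
\qquad
\alpha=1-\frac{1-\varepsilon}{|B|}.
\]
Define a design by giving weight $\mu(z)/m(\C\mid z)$ to each $z\in S$, giving weight one to every other assignment in the prescribed support, and normalizing. By~\eqref{eq:cond}, this design has $\pr(z\mid\C)=\mu(z)$.

Each $z\in B$ fails to count some $z'\in B$, and $\mu(z')\ge(1-\varepsilon)/|B|$. Hence $\pval(z;\C)\le\alpha$ throughout $B$. The conditional probability of rejection is then at least $\mu(B)\ge1-\varepsilon>\alpha$, so (b) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exposure}}

\begin{proof}
Let $z$ and $z'$ be compatible with $\C=(\Uset,\Zset)$. Since $m(\C\mid z')>0$, we have $z'\in\Zset$. Since $m(\C\mid z)>0$, condition~\eqref{eq:focal} applies to $z$ and $z'$ for each $i\in\Uset$. Its first alternative gives $Y_i(z)=Y_i(z')$ by~\eqref{eq:null}, and its second gives the same equality by~\eqref{eq:exposure}. As $T$ uses only focal outcomes, \eqref{eq:imp} holds. Validity follows from Theorem~\ref{th:main}.
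\end{proof}

\end{document}
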